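# Identifying Individualized Treatment Rules for Latent Outcomes from Rank Conditions on the Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A treatment rule can target $K$ binary latent states that are measured by questionnaire items under a restricted Boltzmann machine (RBM). This requires recovering the item parameters and inverting a matrix with $2^K$ columns. Existing guarantees impose zero patterns on the loadings, exclude a null set of parameters, or use exponentially many items. We show that rank conditions suffice, as they do in linear factor analysis.

Call $K$ items with linearly independent loadings a *form*. For locally independent logistic items, $C_0K$ disjoint forms make the matrix left invertible for every real loading matrix, where $C_0$ is an absolute constant. For rational or algebraic loadings, $\lfloor\log_2K\rfloor+1$ forms suffice. One form is not enough when $K\ge2$.

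Twice as many forms, plus one, identify the RBM up to relabeling among all models with at most $K$ domains. They also make maximum likelihood root-$n$ consistent, and both conclusions extend to any strictly positive latent distribution. For a symmetric summary of domains whose directions are fixed by the loadings, we obtain root-$n$ regret over classes of rules with finite VC dimension.

The main tool is a new zero estimate. For polynomials of degree $D$ in $K$ variables, it reduces the classical requirement of order $KD$ forms to order $D\log(2K)$, which is optimal up to the logarithm.

**Key words:** Personalized medicine; Restricted Boltzmann machine; Strict identifiability; Latent outcomes; Zero estimates

## 1 INTRODUCTION

Trials of psychiatric treatments record symptoms, although the aim of treatment is to change the states behind them. A single item may reflect mood, anxiety and sleep together. Before a rule is optimized for such states, one needs to know whether the questionnaire determines how their distribution responds to treatment. If it does not, no sample size can reveal the better treatment.

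Standard methods for individualized treatment rules (ITRs) use an observed outcome (Qian and Murphy, 2011; Zhao et al., 2012). Chen et al. (2021) extended them to latent outcomes, and related proposals include Chen et al. (2020) and Lu et al. (2026). Chen et al. (2021) fit an RBM at baseline and form the matrix $\boldsymbol\Sigma$ of response probabilities given the $2^K$ latent states. A left inverse of $\boldsymbol\Sigma$ then converts the items into an unbiased surrogate outcome. Their theory assumes both that this inverse exists and that the RBM parameters are estimated at a polynomial rate.

For linear factor models, such questions have a classical answer in terms of ranks. The model is identified up to rotation if, after any row of the loading matrix is deleted, two disjoint submatrices of rank $K$ remain (Anderson and Rubin, 1956). For binary latent states we know of three kinds of results.

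- **Zero patterns.** Strict identification holds with items that load on a single domain (Xu, 2017). It also holds under weaker graphical conditions in related models (Lee and Gu, 2025; Lin and Xu, 2026). These conditions exclude dense loadings.
- **Generic parameters.** Local or global identification holds outside a null set (Allman et al., 2009; Cueto et al., 2010; Montúfar and Morton, 2017; Gu and Xu, 2021; Gordon et al., 2023; Oneto and Vannieuwenhoven, 2023). A given questionnaire, particularly one with tied loadings, may belong to that set.
- **Unstructured classes.** Treating the states as $2^K$ arbitrary classes covers every parameter value. The resulting bounds are $2^K-1$ blocks of rank $K$ (Sidiropoulos and Bro, 2000), or about $2^K/K$ blocks (Lovitz and Petrov, 2023).

In this paper, we prove an Anderson–Rubin theorem for binary latent states with logistic items. Order $K$ blocks of rank $K$ suffice for every real loading matrix, and order $\log K$ blocks suffice for every algebraic one. Neither sparsity nor genericity is assumed. In the real case, the number of binary items needed under a rank condition falls from exponential to quadratic in $K$.

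Specifically, a linear dependence among the columns of $\boldsymbol\Sigma$ gives a polynomial that vanishes on all subset products of certain points. Transcendence theory bounds such zero sets by intersecting a variety with its translates and applying Bézout's theorem (Masser, 1981; Philippon, 1986). We borrow this idea. Those estimates lower the dimension one step at a time and pay the full cost at every step, so they lead to order $K^2$ blocks. We instead use an isoperimetric inequality to lower a potential that follows components of all dimensions together.

Section 2 sets out the model and the procedure, and Section 3 states the results. Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 METHOD

### 2.1 Latent outcomes and their surrogate

Let $\mathbf Z$ take values in $\mathcal S=\{0,1\}^K$, unless another set is specified. Item $j$ takes values in $\{0,\ldots,l_j\}$ with $l_j\ge1$, and has loading vector $\boldsymbol\omega_j\in\mathbb R^K$. These vectors are the rows of the $J\times K$ matrix $\boldsymbol\Omega$. The item model is

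$$
P(\mathbf Y=\mathbf y\mid\mathbf Z=\mathbf z)=\frac{1}{\mathcal N(\mathbf z)}\exp\Big(\sum_j\alpha_{jy_j}+\mathbf y^T\boldsymbol\Omega\mathbf z\Big),\qquad\alpha_{j0}=0,\tag{1}
$$

where $\mathcal N(\mathbf z)$ is the normalizing constant. Let $\boldsymbol\Sigma$ be the matrix with entries (1), and let $\nu$ be the distribution of $\mathbf Z$. The RBM is the special case $\nu(\mathbf z)\propto\mathcal N(\mathbf z)\exp(\boldsymbol\beta^T\mathbf z)$. A *relabeling* permutes the domains and replaces some $z_k$ by $1-z_k$. It maps model (1) to itself.

A trial records $n$ independent copies of $(\mathbf H,A,\mathbf Y_1)$. Here $\mathbf H$ contains the covariates and the baseline items $\mathbf Y_0$, and $A\in\{-1,1\}$ is the treatment. The potential states and items are $\mathbf Z_1^{(a)}$ and $\mathbf Y_1^{(a)}$, and $\mathbf Y_1=\mathbf Y_1^{(A)}$. Given $\mathbf H$, treatment is independent of the potential outcomes, with known probabilities $\pi(a,\mathbf H)$ bounded away from zero. We consider two conditions.

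**(C.1)** Given $\mathbf Z_1^{(a)}$, the items $\mathbf Y_1^{(a)}$ are independent of $(\mathbf H,A)$ and follow (1).

**(C.2)** The item parameters are the same in both arms, and $\mathbf Y_0$ follows (1) with these parameters given a baseline state $\mathbf Z_0$.

For a known function $g$, the value of a rule $d$ is $\mathcal V(d)=E[g(\mathbf Z_1^{(d(\mathbf H))})]$. If $\boldsymbol\Sigma$ has full column rank, the surrogate of Chen et al. (2021) is

$$
\widetilde g=\boldsymbol\Sigma(\boldsymbol\Sigma^T\boldsymbol\Sigma)^{-1}g,\tag{2}
$$

where functions are written as vectors. It satisfies $E[\widetilde g(\mathbf Y)\mid\mathbf Z]=g(\mathbf Z)$, whatever the distribution of $\mathbf Z$.

### 2.2 Forms

A *form* is a set of $K$ items whose loading vectors are linearly independent. A group of items *supplies $r$ forms* if it contains $r$ forms, not necessarily distinct, such that item $j$ belongs to at most $l_j$ of them. For binary items this means $r$ disjoint forms. Let $r(\boldsymbol\Omega)$ be the largest number of forms supplied by the whole questionnaire.

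List the $rK$ loading vectors of $r$ supplied forms, treating repeated vectors as different members of the list. Every subset sum $\mathbf s$ of this list equals $\boldsymbol\Omega^T\mathbf y$ for some response pattern $\mathbf y$. Suppose $\boldsymbol\Sigma\boldsymbol\delta=0$ with $\boldsymbol\delta\ne0$. Then the nonzero polynomial $F(\mathbf x)=\sum_{\mathbf z\in\mathcal S}\delta_{\mathbf z}\mathbf x^{\mathbf z}/\mathcal N(\mathbf z)$ satisfies

$$
F(e^{s_1},\ldots,e^{s_K})=0\quad\text{for every subset sum }\mathbf s.\tag{3}
$$

The rank results below are proved by ruling out (3).

**Remark 1.** Noisy-OR items have $P(Y_j=0\mid\mathbf z)=\exp(-\alpha_j-\boldsymbol\omega_j^T\mathbf z)$. The probabilities that all items in a given set are zero lead again to (3), with $-\boldsymbol\Omega$ in place of $\boldsymbol\Omega$. Theorems 1 and 2 therefore also hold for that model.

### 2.3 Details of the algorithm

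Take $K$ as known. First fit (1) to the baseline items, either as an RBM, when that model holds, or with $\nu$ unrestricted. Any fit whose log-likelihood is within 1 of the supremum may be used. Next, relabel the fitted domains so that the columns of $\widehat{\boldsymbol\Omega}$ have nonnegative sums, and compute (2) to obtain $\widehat g$. Finally, choose $\widehat d$ from a countable class $\mathcal D$ to maximize

$$
\frac1n\sum_{i=1}^n\frac{I\{A_i=d(\mathbf H_i)\}}{\pi(A_i,\mathbf H_i)}\,\widehat g(\mathbf Y_{1i}).\tag{4}
$$

When (C.2) is in doubt, fit (1) with unrestricted $\nu$ to the post-treatment items of each arm separately. Then use each arm's own surrogate in (4).

## 3 THEORETICAL RESULTS

The main result also allows graded latent states. Let $M$ bound the level of each domain and let $D$ bound the total level. These are integers with $1\le M\le D\le KM$.

**Theorem 1.** *Let $\mathcal S\subset\{0,\ldots,M\}^K$ satisfy $\sum_kz_k\le D$ for all $\mathbf z\in\mathcal S$. There is an absolute constant $C_0$ such that $\boldsymbol\Sigma$ has full column rank for all real $(\boldsymbol\alpha,\boldsymbol\Omega)$ with*

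$$
r(\boldsymbol\Omega)\ge C_0D\log_2(2KM/D).
$$

*In particular, $r(\boldsymbol\Omega)\ge C_0K$ suffices for $\mathcal S=\{0,1\}^K$.*

The proof gives $C_0=1000$, which we have not tried to optimize. If at most $D$ binary domains are active at once, order $D\log(2K/D)$ forms suffice.

For $M=D$ the bound is optimal up to the factor $\log(2K)$. To see this, give each domain $r$ binary items with loading $\mathbf e_k$. The columns of the $D+1$ states $0,\mathbf e_1,\ldots,D\mathbf e_1$ then span at most $r+1$ dimensions, so $r\ge D$ is necessary.

Because the theorem has no exceptional parameters, the inverse in (2) is uniformly bounded on every compact set that satisfies its hypothesis. Far fewer forms are needed for loadings that are, for example, finite decimals.

**Theorem 2.** *Let $\mathcal S=\{0,1\}^K$ and $r(\boldsymbol\Omega)\ge\lfloor\log_2K\rfloor+1$.*

*(i) If the entries of $\boldsymbol\Omega$ are algebraic numbers, then $\boldsymbol\Sigma$ has full column rank for every real $\boldsymbol\alpha$.*

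*(ii) For any real $\boldsymbol\Omega$, the same holds with loadings $\gamma\boldsymbol\Omega$ for all but finitely many $\gamma\in\mathbb R$.*

We next turn to unknown item parameters, with $\mathcal S=\{0,1\}^K$. Write $\vartheta=(\boldsymbol\alpha,\boldsymbol\Omega,\nu)$, and let $p_\vartheta$ be the distribution of $\mathbf Y$.

**Theorem 3.** *Assume the following.*

*(A1) The items can be split into three groups, the third of which contains a form. Each of the first two either supplies at least $C_0K$ forms, or has algebraic loadings and supplies at least $\lfloor\log_2K\rfloor+1$ forms.*

*(A2) $\nu(\mathbf z)>0$ for all $\mathbf z$.*

*Then there are $c,\epsilon>0$, depending on $\vartheta$, with the following property. Let $\vartheta'$ be any parameter of model (1) with $K'\le K$ binary domains and $\|p_{\vartheta'}-p_\vartheta\|\le\epsilon$. Then $K'=K$ and, after relabeling $\vartheta'$,*

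$$
\|\vartheta'-\vartheta\|\le c\,\|p_{\vartheta'}-p_\vartheta\|.
$$

*In particular, $\vartheta$ is identified up to relabeling, and the fit in Section 2.3 has error $O_p(n^{-1/2})$ after relabeling.*

No rank condition is placed on the competing parameter $\vartheta'$. Every RBM satisfies (A2). Under (A1), Theorem 3 thus establishes the parameter rate that Chen et al. (2021) assume, and it gives the invertibility of $\boldsymbol\Sigma^T\boldsymbol\Sigma$ as well. To compare treatments, we also need to fix the direction of each domain.

**Corollary 1.** *Assume (C.1). Let $g$ be invariant under permutations of the domains, and let $\mathcal D$ have finite VC dimension. Suppose that one of the following holds.*

*(a) Condition (C.2) holds, the baseline model satisfies (A1) and (A2), and the columns of $\boldsymbol\Omega$ have positive sums.*

*(b) The model in each arm satisfies (A1) and (A2), its loading columns have positive sums, and the arms are fitted separately.*

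*Then $\mathcal V$ is identified within the class of models satisfying that case, and*

$$
\sup_{d\in\mathcal D}\mathcal V(d)-\mathcal V(\widehat d)=O_p(n^{-1/2}).
$$

Case (a) places no restriction on the latent distributions after treatment. Case (b) does not need measurement invariance, so treatment may change every intercept and loading. The states of different arms are then matched in direction by the sign convention.

## 4 EXAMPLES

### 4.1 Full rank of the loadings is not enough

Let $K\ge2$, $\gamma\ne0$, $q=e^\gamma$ and $\boldsymbol\alpha=0$. For each $k<K$, take a pair of binary items with loadings $\gamma(\mathbf e_K\pm\mathbf e_k)$. These $2K-2$ items have rank $K$. Following a covering construction of Linial and Radhakrishnan (2005), put

$$
F(\mathbf x)=(x_K-q^{K-1})\prod_{k<K}(x_k-1)=\sum_{\mathbf z}c_{\mathbf z}\mathbf x^{\mathbf z}.
$$

Evaluate $F$ at $\mathbf x=\exp(\boldsymbol\Omega^T\mathbf y)$. If the answers in pair $k$ agree, then $x_k=1$. If they disagree in every pair, then $x_K=q^{K-1}$. So $F$ vanishes at all these points, and $\delta_{\mathbf z}=c_{\mathbf z}\mathcal N(\mathbf z)$ satisfies $\boldsymbol\Sigma\boldsymbol\delta=0$. In particular, $\sum_{\mathbf z}\delta_{\mathbf z}=0$. Summing over the pairs gives, for every $k$,

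$$
\sum_{\mathbf z}\delta_{\mathbf z}z_k=\sum_{\mathbf y}(x_k\partial_kF)\big(\exp(\boldsymbol\Omega^T\mathbf y)\big)=(q-1)^{2K-2}>0.
$$

For small $\eta>0$, give the two arms the latent distributions $2^{-K}\pm\eta\boldsymbol\delta$, independently of baseline. Exchanging them leaves the distribution of the data unchanged but reverses the treatment effect on every domain. Thus a guarantee in terms of forms needs at least two of them, even when the item parameters are known.

### 4.2 A nine-item questionnaire

The simulation model of Chen et al. (2021, Table 1) has $K=3$ and rational loadings. Items 1–3, 4–6 and 7–9 have $l_j=1,2,3$, respectively. The determinants of their loading blocks are $-1.05$, $-0.078$ and $-0.075$. The three groups therefore supply one, two and three forms.

Since $\lfloor\log_23\rfloor+1=2$, condition (A1) holds with items 1–3 as the third group. Three $3\times3$ determinants thus certify that this particular RBM is globally identified and root-$n$ estimable.

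## 5 DISCUSSION

We have shown that a logistic questionnaire with enough full-rank blocks determines both its measurement model and the effect of treatment on the latent states. Items may load on all domains, and the domains may be dependent.

The results have three limitations. First, the conditions are sufficient and not necessary. For binary states our lower bound is two forms, and we do not know whether a constant number always suffices. Second, $C_0$ is large, so Theorem 1 concerns growth in $K$, while Theorem 2 is the useful one for small questionnaires. Third, the constants in Theorem 3 and Corollary 1 depend on the parameters and may grow quickly with $K$. We make no claim about computing time or finite-sample performance.

## A Appendix: Proof of Theorem 1

Let $\mathbb T=(\mathbb C^*)^K$, with coordinatewise multiplication. Call a polynomial *admissible* if its total degree is at most $D$ and its degree in each variable is at most $M$. Call $V\subsetneq\mathbb T$ admissible if it is the common zero set of a family of admissible polynomials. Translates and intersections of admissible sets are admissible.

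For an irreducible $W\subset\mathbb T$, let $i(W)$ be its codimension and $\deg W$ the degree of its closure in $\mathbb P^K$. Both are invariant under translation. For each listed loading vector put $t_j=\exp(\boldsymbol\omega_j)\in\mathbb T$.

### A.1 Counting components

**Lemma 1 (Bézout's inequality).** *Let $W\subset\mathbb T$ be irreducible, and let $V$ be defined by polynomials of degree at most $D$. The components $W'$ of $W\cap V$ satisfy*

$$
\sum_{W'}\deg W'\,D^{-i(W')}\le\deg W\,D^{-i(W)}.
$$

*Proof.* The case $W\subset V$ is trivial. Otherwise choose a defining polynomial $f$ that does not vanish on $W$. The components $W_1$ of $W\cap\{f=0\}$ have codimension $i(W)+1$ and total degree at most $D\deg W$. Each $W'$ is a component of some $W_1\cap V$, so the claim follows by induction on the dimension. ∎

Group the components of an admissible $V$ into *classes*, placing two components in the same class if they are translates of each other. For a class $O$ and $t\in\mathbb T$, define

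$$
b_O(t)=\#\{W\in O:tW\notin O\}=\#\{W\in O:t^{-1}W\notin O\}.
$$

The two counts agree because both equal $|O|-|O\cap t^{-1}O|$.

**Lemma 2.** *Let $O$ be a class of codimension $i$. Then $|O|\le(Mi)^i$. For every form $B$,*

$$
\sum_{j\in B}b_O(t_j)\ge i\,|O|^{1-1/i}.
$$

*Proof.* Choose $K-i$ coordinates onto which one member of $O$ projects dominantly. The other members, being translates, do so too. A general fiber of this projection meets each member in a finite set, which includes a point on no other component of $V$. These points are distinct and isolated in the intersection of $V$ with the fiber. The fiber is a torus of dimension $i$, on which the defining polynomials have degree at most $Mi$. Lemma 1, applied in that torus, gives $|O|\le(Mi)^i$.

All members of $O$ have the same stabilizer, a closed subgroup of dimension at most $K-i$. It is defined by equations $\mathbf x^{\mathbf a}=1$, where $\mathbf a$ ranges over a lattice of rank at least $i$. For real $\mathbf s$, the point $\exp(\mathbf s)$ lies in the stabilizer exactly when $\mathbf a^T\mathbf s=0$ for all such $\mathbf a$. These $\mathbf s$ form a real subspace of codimension at least $i$.

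Since $B$ is a basis, it contains $i$ vectors that are linearly independent modulo this subspace. The corresponding $t_j$ generate a copy of $\mathbb Z^i$ that acts freely on the translates of any member of $O$. The intersection of $O$ with each orbit is thereby identified with a finite set $P\subset\mathbb Z^i$.

Let $P_m$ be the projection of a nonempty such $P$ along axis $m$. Each line in direction $m$ that meets $P$ contains a last point of $P$, so at least $|P_m|$ points leave $P$ under the $m$th generator. The inequality of Loomis and Whitney (1949) states that $\prod_m|P_m|\ge|P|^{i-1}$. With the arithmetic–geometric mean inequality, it gives

$$
\sum_m|P_m|\ge i|P|^{1-1/i}\ge i|P|\,|O|^{-1/i}.
$$

Summing over the orbits completes the proof. ∎

### A.2 A potential function

For an integer $\ell\ge1$ and an admissible $V$, define

$$
\Phi_\ell(V)=\sum_{W:\ i(W)\le\ell}w(W),\qquad w(W)=\deg W\,(4D)^{\ell-i(W)},
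$$

where $W$ ranges over the components of $V$. Lemma 1 with $W=\mathbb T$ gives $\Phi_\ell(V)\le(4D)^\ell$. Write $w_O$ for the common weight of the members of a class $O$, and put $V^t=V\cap t^{-1}V$.

**Lemma 3.** *For every $t\in\mathbb T$,*

$$
\Phi_\ell(V)-\Phi_\ell(V^t)\ge\frac12\sum_Ob_O(t)\,w_O,
$$

*where the sum is over the classes of codimension at most $\ell$.*

*Proof.* Let $W'$ be a component of $V^t$ with $i(W')\le\ell$. Both $W'$ and $tW'$ lie in $V$, so at least one of three cases holds.

1. *Both $W'$ and $tW'$ are components of $V$.* The total weight of such $W'$ is at most $\sum_O(|O|-b_O(t))w_O$.

2. *$W'$ is strictly contained in a component $W$ of $V$, of class $O$.* Then $i(W)<\ell$. By the maximality of $W'$, we have $W\not\subset V^t$. Hence $tW\not\subset V$, so $tW\notin O$. Moreover, $W'$ is a component of $W\cap t^{-1}V$. All components of that intersection have codimension at least $i(W)+1$, so by Lemma 1 their total weight is at most $w_O/4$. This case contributes at most $\sum_Ob_O(t)w_O/4$.

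3. *$tW'$ is strictly contained in a component $W$ of $V$.* Apply the same argument to the component $tW'$ of $V\cap tV$. It shows that $t^{-1}W$ is not in the class of $W$, and gives the same bound.

Adding the three contributions proves the lemma. ∎

Let $\ell$ now range over the powers of two with $1\le\ell<2K$. Define

$$
h_\ell(u)=\int_0^u\min(1,M\ell/v)\,dv,\qquad\Theta(V)=\sum_\ell h_\ell\big(\Phi_\ell(V)^{1/\ell}\big),
$$

and put $\Lambda=D\log_2(2KM/D)$.

**Lemma 4.** *For admissible $V$, we have $0\le\Theta(V)\le14\Lambda$, and $\Theta(V^t)\le\Theta(V)$ for all $t$. If $V$ is nonempty, then every form $B$ satisfies*

$$
\sum_{j\in B}\{\Theta(V)-\Theta(V^{t_j})\}\ge\frac14.
$$

*Proof.* Each term of $\Theta$ is at most $h_\ell(4D)$. If $M\ell\le4D$, this equals $M\ell\{1+\log(4D/(M\ell))\}$, which increases with $\ell$. These terms sum to at most

$$
4D\sum_{s\ge0}2^{-s}(1+s\log2)<14D.
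$$

At most $\log_2(KM/D)$ values of $\ell$ remain, and each contributes at most $4D$. This gives the upper bound. By Lemma 3, no term of $\Theta$ increases when $V$ is replaced by $V^t$.

For the last claim, choose $\ell$ so that the smallest codimension of a component of $V$ lies in $(\ell/2,\ell]$. Write $\Phi=\Phi_\ell(V)>0$, $\Psi=\Phi^{1/\ell}\le4D$ and $T=\min(\Psi,M\ell)$.

A class of codimension $i\le\ell$ satisfies $|O|(4D)^{\ell-i}\le\Psi^\ell$, and hence $|O|\le\Psi^i$. Together with Lemma 2, this gives $|O|^{1/i}\le T$ and

$$
\sum_{j\in B}b_O(t_j)\ge\frac{\ell|O|}{2T}.
$$

By Lemma 3,

$$
\sum_{j\in B}\{\Phi-\Phi_\ell(V^{t_j})\}\ge\frac{\ell\Phi}{4T}.
$$

The function $\phi\mapsto h_\ell(\phi^{1/\ell})$ is increasing and concave, and its derivative at $\Phi$ is $T/(\ell\Phi)$. The decreases in this one term of $\Theta$ therefore sum to at least $1/4$. ∎

### A.3 Ordering the items

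Each listed vector can be used only once, so we need the unused vectors to keep supplying forms. The next lemma is a version of the matroid sampling theorem of Karger (1998).

**Lemma 5.** *Let a list of $N=rK$ vectors be partitioned into $r$ bases of $\mathbb R^K$. Suppose $r\ge100$ is a multiple of 4 and $r\ge48\log(N+1)$. With probability at least $1/2$, a uniformly random subset $R$ of size $N/2$ contains $r/4$ disjoint bases.*

*Proof.* For a subspace of codimension $c\ge1$ spanned by listed vectors, let $Q$ be the set of listed vectors outside it. Each basis has at least $c$ members in $Q$, so $|Q|\ge rc$.

If $|Q|=q$, then some basis has at most $q/r$ members in $Q$. The subspace is spanned by the rest of that basis and at most $q/r$ further listed vectors. The number of such subspaces is therefore at most

$$
r(N+1)^{2q/r}\le(N+1)^{3q/r}\le e^{q/16}.
$$

Hoeffding's (1963) inequality for sampling without replacement gives $P(|R\cap Q|\le q/4)\le e^{-q/8}$. Since $\sum_{q\ge r}e^{-q/16}<1/2$, with probability at least $1/2$ we have $|R\cap Q|\ge rc/4$ for all these subspaces.

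On this event, $|R\setminus S|\ge(r/4)(K-\operatorname{rank}S)$ for every $S\subset R$. Taking $S=R$ shows that $R$ has rank $K$. The base packing theorem of Edmonds (1965) states that a set of rank $K$ satisfying these inequalities contains $r/4$ disjoint bases. ∎

### A.4 Completion of the proof

Suppose that $r(\boldsymbol\Omega)\ge1000\Lambda$ and that $\boldsymbol\Sigma$ does not have full column rank. Let $r$ be the largest multiple of 4 not exceeding $r(\boldsymbol\Omega)$, and let $N=rK$.

We first note that $\Lambda\ge\log_2(2K)$. For $D\ge K$, this follows from $\Lambda\ge D$. For $D\le K$, it follows from the concavity of $D\log_2(2K/D)$ on $[1,K]$. Hence $r\ge997\Lambda$, and the conditions of Lemma 5 hold.

Let $F$ be the nonzero admissible polynomial in (3). Arrange the $N$ listed vectors in a uniformly random order $j_1,\ldots,j_N$, and set

$$
V_0=\{F=0\},\qquad V_m=V_{m-1}^{t_{j_m}}.
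$$

Then $V_m$ consists of the points $\mathbf x$ such that $F(\mathbf x\prod_{j\in S}t_j)=0$ for all $S\subset\{j_1,\ldots,j_m\}$. By (3), every $V_m$ contains $(1,\ldots,1)$ and is therefore nonempty.

Fix $m<N/2$. The vectors unused after step $m$ include the last $N/2$ vectors. By Lemma 5, they contain $r/4$ disjoint forms with probability at least $1/2$. This event is determined by the first $m$ steps, and the next vector is uniform among the unused ones. On this event, Lemma 4 shows that the conditional expected decrease of $\Theta$ is at least

$$
\frac1N\cdot\frac r4\cdot\frac14=\frac1{16K}.
$$

Since $\Theta$ never increases,

$$
14\Lambda\ge E[\Theta(V_0)-\Theta(V_{N/2})]\ge\frac N2\cdot\frac12\cdot\frac1{16K}=\frac r{64}.
$$

Thus $r\le896\Lambda$, which contradicts $r\ge997\Lambda$. ∎

## B Appendix: Proof of Theorem 2

Call a polynomial *multi-affine* if its degree in each variable is at most one. The following halving argument adapts the permanent rank bound of Yu (1999).

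**Lemma 6.** *No nonzero real multi-affine polynomial vanishes on all subset sums of $r=\lfloor\log_2K\rfloor+1$ bases of $\mathbb R^K$.*

*Proof.* Let $f$ be such a polynomial, of degree $d\le K$, and let $f_0$ be its homogeneous part of degree $d$. Directional derivatives of $f_0$ are homogeneous and multi-affine. Choose a maximal subset $S$ of the first basis such that

$$
f_1=\prod_{j\in S}\partial_{\boldsymbol\omega_j}f_0\ne0.
$$

The other vectors of that basis annihilate $f_1$, so the linear map $\mathbf v\mapsto\partial_{\mathbf v}f_1$ has rank at most $|S|$.

Let $\prod_{k\in I}x_k$ be a monomial of $f_1$. The derivatives $\partial_kf_1$ with $k\in I$ are linearly independent, because $\prod_{m\in I\setminus\{k\}}x_m$ occurs in $\partial_kf_1$ and in none of the others. Hence $d-|S|=\deg f_1\le|S|$, which gives $\deg f_1\le d/2$.

Repeat this with each remaining basis. Since $K<2^r$, we reach a nonzero constant after differentiating along $d$ distinct listed vectors. The same constant is the finite difference of $f$ at zero along those $d$ vectors. That difference is a signed sum of values of $f$ at subset sums, so one of these values is nonzero. ∎

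By Lemma 6, the matrix with entries $\prod_ks_k^{z_k}$ has full column rank. Its rows are indexed by the subset sums $\mathbf s$, and its columns by $\mathbf z\in\{0,1\}^K$. It is the limit, as $\gamma\to0$, of the matrix with entries

$$
\prod_k\{(e^{\gamma s_k}-1)/\gamma\}^{z_k}.
$$

For $\gamma\ne0$, this matrix is obtained from $(e^{\gamma\mathbf s^T\mathbf z})$ by invertible column operations. Some maximal minor $\Delta(\gamma)$ of $(e^{\gamma\mathbf s^T\mathbf z})$ is therefore not identically zero. Expanding it gives a finite sum

$$
\Delta(\gamma)=\sum_\lambda n_\lambda e^{\gamma\lambda}.
$$

The coefficients $n_\lambda$ are integers, not all zero, and the exponents $\lambda$ are distinct integer combinations of the loadings.

By Rolle's theorem, $\Delta$ has finitely many real zeros. Whenever $\Delta(\gamma)\ne0$, equation (3) is impossible for the loadings $\gamma\boldsymbol\Omega$. This proves (ii).

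The Lindemann–Weierstrass theorem states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). For algebraic loadings it gives $\Delta(1)\ne0$, which proves (i). ∎

## C Appendix: Proofs of Theorem 3 and Corollary 1

The first step uses the simultaneous diagonalization of Leurgans et al. (1993). Three-way decompositions were applied to latent class models by Kruskal (1977) and Allman et al. (2009).

### C.1 Recovering the classes

Let $a_{\mathbf z},b_{\mathbf z},c_{\mathbf z}$ be the conditional probability vectors of the three groups of items. By Theorems 1 and 2, the matrices $\Sigma_1=[a_{\mathbf z}]$ and $\Sigma_2=[b_{\mathbf z}]$ have left inverses $L_1$ and $L_2$. The third group contains a form, so the $c_{\mathbf z}$ are distinct. Choose $v$ such that the numbers $v^Tc_{\mathbf z}$ are distinct.

For a three-way array $p'$, let $p'[u]$ be its contraction with $u$ in the third index, and put $T(u)=L_1p'[u]L_2^T$. At $p'=p_\vartheta$,

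$$
T(\mathbf 1)=\operatorname{diag}(\nu),\qquad T(v)T(\mathbf 1)^{-1}=\operatorname{diag}(v^Tc_{\mathbf z}).
$$

For $p'$ near $p_\vartheta$, the first matrix remains invertible and the second has simple real eigenvalues. Its spectral projections $\Pi_{\mathbf z}$ depend smoothly on $p'$. So do the arrays $R_{\mathbf z}$ defined by

$$
R_{\mathbf z}[u]=p'[\mathbf 1]\,L_2^T\,T(\mathbf 1)^{-1}\,\Pi_{\mathbf z}\,L_1\,p'[u].
$$

Now take $p'=p_{\vartheta'}$ in this neighborhood, and use primes for the quantities belonging to $\vartheta'$. Then

$$
T(u)=L_1\Sigma_1'\operatorname{diag}(\nu'_{\mathbf z}\,u^Tc'_{\mathbf z})(L_2\Sigma_2')^T.
$$

Since $T(\mathbf 1)$ has rank $2^K$, we must have $K'=K$ and $\nu'>0$, and both $U=L_1\Sigma_1'$ and $L_2\Sigma_2'$ are invertible. It follows that

$$
T(v)T(\mathbf 1)^{-1}=U\operatorname{diag}(v^Tc'_{\mathbf z})U^{-1}.
$$

Thus $\Pi_{\mathbf z}=Ue_{\sigma(\mathbf z)}e_{\sigma(\mathbf z)}^TU^{-1}$ for a bijection $\sigma$ of $\{0,1\}^K$. Substitution shows that $R_{\mathbf z}$ is the array $P_{\vartheta'}(\mathbf Y=\cdot,\mathbf Z=\sigma(\mathbf z))$. With $\eta=\|p_{\vartheta'}-p_\vartheta\|$, smoothness gives

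$$
P_{\vartheta'}(\mathbf Y=\mathbf y,\mathbf Z=\sigma(\mathbf z))=P_\vartheta(\mathbf Y=\mathbf y,\mathbf Z=\mathbf z)+O(\eta).\tag{5}
$$

### C.2 Recovering the domains

The probabilities under $\vartheta$ are positive. Taking the log-odds of category 1 against category 0 in (5) gives, for every item $j$,

$$
\alpha'_{j1}+\boldsymbol\omega_j'^T\sigma(\mathbf z)=\alpha_{j1}+\boldsymbol\omega_j^T\mathbf z+O(\eta).
$$

Since $\boldsymbol\Omega$ has rank $K$, the map $\sigma^{-1}$ is within $O(\eta)$ of an affine map. Its second differences are integer vectors of size $O(\eta)$, so they vanish when $\epsilon$ is small. Hence $\sigma^{-1}$ is affine.

A nonconstant affine function from $\{0,1\}^K$ to $\{0,1\}$ is $z_k$ or $1-z_k$ for some $k$. Therefore the bijection $\sigma$ is a relabeling. After this relabeling, $\boldsymbol\alpha$, $\boldsymbol\Omega$ and $\nu$ are smooth functions of the joint probabilities in (5), and the stated inequality follows. For an RBM, the same holds for $\beta_k$, which is the log of the ratio of $P(\mathbf Y=0,\mathbf Z=\mathbf e_k)$ to $P(\mathbf Y=0,\mathbf Z=0)$.

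Finally, let $p_n$ be the empirical distribution of the items. The fit in Section 2.3 satisfies

$$
\operatorname{KL}(p_n\,\|\,p_{\widehat\vartheta})\le\operatorname{KL}(p_n\,\|\,p_\vartheta)+1/n=O_p(1/n).
$$

Pinsker's inequality gives $\|p_{\widehat\vartheta}-p_\vartheta\|=O_p(n^{-1/2})$. This completes the proof of Theorem 3. ∎

### C.3 Proof of Corollary 1

In case (a), apply Theorem 3 to the baseline items. In case (b), apply it to the items of each arm. By (C.1), these follow (1) with latent distribution $P(\mathbf Z_1^{(a)}=\cdot\mid A=a)$. This distribution is positive because $\pi$ is bounded away from zero.

Positive column sums remove the ambiguity between $z_k$ and $1-z_k$. The remaining permutations do not change (2), since $g$ is symmetric. Hence $\widetilde g$ is identified. It is a smooth function of the parameters, so

$$
\max_{\mathbf y}|\widehat g(\mathbf y)-\widetilde g(\mathbf y)|=O_p(n^{-1/2}).
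$$

By (C.1) and randomization,

$$
\mathcal V(d)=E\left[\frac{I\{A=d(\mathbf H)\}}{\pi(A,\mathbf H)}\,\widetilde g(\mathbf Y_1)\right],
$$

with the surrogate of arm $A$ used in case (b). This identifies $\mathcal V$.

The integrands are bounded and are indexed by a VC class. Their empirical means therefore converge uniformly at rate $n^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.5–2.6). So (4) differs from $\mathcal V(d)$ by $O_p(n^{-1/2})$ uniformly over $\mathcal D$, and the regret of its maximizer is at most twice this difference. ∎
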